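# Bandits with Endogenous Side Observations: Bounded Regret for Every Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic bandit learner who receives free samples at frequency $\epsilon$ can keep her regret bounded. We study what happens when nobody supplies such samples. The only side observations are occasional glimpses of other learners, who want bounded regret too, and no message is ever sent.

For every network of glimpse frequencies, finite or infinite, we determine the achievable regrets with their exact leading constant. Each group must pay the Lai–Robbins regret for the time it remains isolated, and an index policy shows that there is no other constraint. On any infinite connected graph, every learner then has total regret $(1+o(1))\,C(\nu)\log(1/\epsilon)$, where $C(\nu)$ is the Lai–Robbins constant.

We also locate the transition from logarithmic to bounded regret when glimpses become rarer with time. In an anonymous crowd with $c\,\frac{(\log\log T)^2}{2\log\log\log T}$ glimpses per learner, regret can be bounded if $c>1$, and the optimal exponent of $\log T$ is $1-c$ if $c\le1$.

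## 1 INTRODUCTION

In the stochastic multi-armed bandit problem, a gambler repeatedly pulls one of $K$ arms and observes only its reward. Her regret after $T$ stages must grow like $C(\nu)\log T$, where $C(\nu)$ is an explicit function of the reward distributions [Lai and Robbins, 1985; Burnetas and Katehakis, 1996]. Degenne, Garcelon and Perchet [2018] showed that very little side information stops this growth. If a free sample arrives with probability $\epsilon$ at each stage, $\log T$ is essentially replaced by $\log(1/\epsilon)$.

Their first example is a casino, where a gambler sometimes sees the play at a nearby machine. Their model treats such observations as exogenous: bad arms are sampled at a constant rate forever, at no cost to anybody. If the other gamblers are learning too, they stop pulling bad arms, and the free samples disappear. Bounded regret might therefore be available only to someone who profits from the exploration of others.

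This paper asks whether all the gamblers can have bounded regret at once, and how much watching that takes. We give two answers.

**Constant frequencies.** Let $\tau(S)$ be the typical time before a group $S$ sees somebody outside it. Up to lower order terms, the achievable regrets $(R^v_T)_v$ are exactly those that satisfy
$$\sum_{v\in S}\mathbb E R^v_T\ \ge\ C(\nu)\log\min\{T,\tau(S)\}\qquad\text{for every finite group }S.$$
The error terms are uniform over all networks (Theorems 1 and 3). Hence regret can be bounded for everybody if and only if $\tau(S)$ is at most exponential in $|S|$. For $N\le\infty$ gamblers on a connected graph, each glimpsing a random neighbour at frequency $\epsilon$, the optimal regret per gambler is
$$(1+o(1))\;C(\nu)\,\max\Big\{\log\min\Big(T,\frac1\epsilon\Big),\ \frac{\log T}{N}\Big\}.$$

**Vanishing frequencies.** With exogenous samples, bounded regret on all problems requires much more than $\log T$ observations. Glimpses of learners are far more valuable. In an anonymous crowd, the whole transition from logarithmic to bounded regret occurs at about $(\log\log T)^2/\log\log\log T$ glimpses. We find its exact location and the regret exponent throughout (Theorems 2 and 4).

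Section 2 presents the model and shows that the algorithm designed for exogenous observations fails in it. Section 3 contains the lower bounds, Section 4 the algorithms, and Section 5 examples. The main proofs are in the appendix.

### 1.1 RELATED WORKS

Gur and Momeni [2019] study exogenous observations with arbitrary arrival times, and Hou et al. [2026] an initial budget of free pulls. Jung et al. [2020] show that a free rider can obtain bounded regret by watching a self-reliant learner, even without seeing her rewards. The watched learner still bears the whole cost of exploration.

In cooperative bandits, finitely many agents observe their neighbours [Kolla et al., 2018], recommend arms to each other [Sankararaman et al., 2019; Chawla et al., 2020], or exchange messages. With messages at every stage, Barnea et al. [2025] obtain individual regret $O(\sum_i\frac{\log T}{N\Delta_i}+K^2+K\sqrt{\log T})$ on every connected graph. These bounds grow with $T$. Ours have the exact leading constant and stay bounded as $N\to\infty$, although their additive terms depend on the reward distributions. Messages cannot simply be encoded in pulls here, because showing a bad arm until it is noticed costs regret of order $1/\epsilon$.

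Lazarsfeld and Alistarh [2023] prove a high-probability, horizon-free regret bound for imitation on a complete graph with one observation per stage. Camargo [2014] studies the long-run choices of a continuum of Bayesian bandit players who see each other's actions. To our knowledge, neither the characterization nor the threshold above was known.

Our first algorithm is a variant of KL-UCB [Cappé et al., 2013; Garivier et al., 2022]. Confidence levels that do not grow with time appear in Abbasi-Yadkori et al. [2011], and optimism about the arms that another agent pulls appears in Lupu et al. [2019]. Our second algorithm tests the arms played by others, as the recommendation algorithms above do.

## 2 MULTI-ARMED BANDITS, NETWORKS AND GLIMPSES

### 2.1 STOCHASTIC BANDITS WITH MANY GAMBLERS

#### 2.1.1 Rewards and Regret

A *problem* $\nu=(\nu_1,\dots,\nu_K)$, with $K\ge2$, consists of distributions on $[0,1]$ with means $\mu_i\in(0,1)$. We write $\mu^\star=\max_i\mu_i$ and $\Delta_i=\mu^\star-\mu_i$. There may be several optimal arms.

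All gamblers face the same problem. At each stage, every gambler pulls an arm and receives an independent reward. If $N_i^v(T)$ is the number of pulls of arm $i$ by gambler $v$ in the first $T$ stages, her regret is $R^v_T=\sum_i\Delta_iN^v_i(T)$. Define
$$\mathcal K(P,\mu)=\inf\{\mathrm{KL}(P,Q):Q\text{ a law on }[0,1]\text{ with mean}>\mu\},$$
$$d_i=\mathcal K(\nu_i,\mu^\star),\qquad C(\nu)=\sum_{i:\Delta_i>0}\frac{\Delta_i}{d_i}.$$

#### 2.1.2 Side Observations

After pulling, a gambler may get a *glimpse* of one other gambler. She then sees the arm and the reward of that gambler at the current stage. There is no other communication, and nobody knows when she is being watched. We consider two settings.

**Static network.** The set $V$ of gamblers is finite or countable. At each stage, independently of everything else, $v$ glimpses $u\ne v$ with probability $\epsilon_{vu}$, where $\sum_u\epsilon_{vu}\le1$. Nothing else is assumed about these frequencies. We write $F^v_i(t)$ for the number of glimpses by $v$ that showed arm $i$ in the first $t$ stages.

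A *group* is a finite nonempty set $S\subseteq V$. Its *isolation time* is
$$\tau(S)=\Big(\max_{v\in S}\sum_{u\notin S}\epsilon_{vu}\Big)^{-1}\in[1,\infty].$$
The *isolation* of the network at horizon $t\geq 1$ is
$$\Phi(t)=\sup_S\frac{\log\min\{t,\tau(S)\}}{|S|}.$$

**Anonymous crowd.** All gamblers use the same policy, which may be privately randomized and does not depend on a horizon. At stage $t$, a gambler glimpses a new stranger with probability $\epsilon_t$. The stranger is an independent copy of herself. Formally, if $p_t$ is the law of the arm pulled at stage $t$, a glimpse shows an independent arm $i\sim p_t$ and a reward drawn from $\nu_i$. This defines $p_t$ by induction on $t$. We write $R_T$ for the regret of one gambler.

### 2.2 POOLING THE OBSERVATIONS IS NOT ENOUGH

The passive algorithm of Degenne et al. [2018] pulls each arm once and then maximizes $\overline X_i+\sqrt{6\log t/O_i}$. Here $O_i=N_i+F_i$ counts all the observations of arm $i$, and $\overline X_i$ is their average.

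**Lemma 1.** *If all gamblers of a static network use this algorithm, then $\sup_v\mathbb ER^v_T\ge\frac12\max_i\Delta_i\,\log(T/2)$ for all large $T$.*

*Proof.* Suppose $O^v_i(T)<\log(T/2)$. Between stages $T/2$ and $T$, arm $i$ then has index above $2$, so $v$ pulls no arm that has been observed $6\log T$ times. This is impossible for $T$ larger than a function of $K$. Hence $\mathbb EN_i^v(T)+\mathbb EF_i^v(T)\ge\log(T/2)$, and both terms are at most $\sup_u\mathbb EN_i^u(T)$. ∎

To obtain bounded regret, a gambler must use the fact that the person she sees has *chosen* her arm.

## 3 LOWER BOUNDS

### 3.1 STATIC NETWORK

A *strategy* assigns a policy to each gambler. It may depend on the network and use shared randomness.

**Definition 1.** A strategy is *reasonable with modulus* $\omega$ if $\mathbb ER^v_t\le\omega(\nu,\alpha)\,t^\alpha$ for all problems $\nu$, gamblers $v$, stages $t$ and exponents $\alpha>0$.

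**Theorem 1.** *For every problem $\nu$, every $\eta\in(0,1)$ and every modulus $\omega$, there is a constant $B$ with the following property. On every network, every reasonable strategy with modulus $\omega$ satisfies, for all groups $S$ and all $T$,*
$$\sum_{v\in S}\mathbb ER^v_T\ \ge\ (1-\eta)\,C(\nu)\log\min\{T,\tau(S)\}-B(1+\log|S|).$$

Until it sees an outsider, a group is a single bandit player. The proof uses nothing else. The bound would therefore hold even if each glimpse revealed the whole history of the observed gambler.

### 3.2 ANONYMOUS CROWD

Let $m(t)=\sum_{s\le t}\epsilon_s$ be the expected number of glimpses. We say that the schedule $(\epsilon_t)$ has *intensity* $c\in(0,\infty)$ if it is non-increasing, $\epsilon_1<1$, and
$$m(t)\sim c\,\frac{(\log\log t)^2}{2\log\log\log t}.$$
This is the case when $\epsilon_t$ decreases like $c\log\log t/(t\,\log t\,\log\log\log t)$.

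**Theorem 2.** *Let the schedule have intensity $c<1$, and let $0\le\beta<1-c$. No policy satisfies $\mathbb ER_T=O((\log T)^\beta)$ on every problem. In particular, no policy has bounded regret on every problem.*

For comparison, suppose that the $m(T)$ observations were exogenous samples. The standard change of measure then gives $\mathbb EN_i(T)+m(T)\ge(1-o(1))\log T/d_i$. Thus $o(\log T)$ exogenous samples do not even reduce the constant $C(\nu)$.

## 4 ALGORITHMS AND UPPER BOUNDS

### 4.1 STATIC NETWORK

Theorem 1 suggests sharing out the usual exploration level $\log t$ among the gamblers.

**Definition 2.** A *budget* is a family of non-decreasing functions $r_v$ on $[1,\infty)$, with $0\le r_v(t)\le\log t$, such that
$$\sum_{v\in S}r_v(t)\ge\log\min\{t,\tau(S)\}\qquad\text{for all groups }S\text{ and all }t\ge1.$$
We write $\bar r(t)=\sup_vr_v(t)$ and $\rho_v(t)=r_v(t)+2\log(1+\bar r(t))$.

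The condition $r_v(t)\le\log t$ loses nothing, since truncating at $\log t$ preserves the inequalities. The choice $r_v=\Phi$ is always a budget.

> **Algorithm 1** (gambler $v$, stage $t$).
>
> 1. For each arm $i$, let $n=N^v_i(t-1)$, and let $\hat\nu_i$ be the empirical law of her own $n$ rewards from $i$.
> 2. Set $U_i=1$ if $n=0$, and otherwise
> $$U_i=\sup\Big\{\mu\in(0,1):\ n\,\mathcal K(\hat\nu_i,\mu)\le\rho_v(t)+\log(11(n+1))+\sqrt{F^v_i(t-1)}\Big\}.$$
> 3. Pull an arm maximizing $U_i$, breaking ties by a fixed rule.

In Section 2.2, a side observation of an arm shrinks its exploration bonus. Here it enlarges the bonus. The algorithm ignores the glimpsed rewards and the identity of the observed gambler.

**Theorem 3.** *For every problem $\nu$ and every $\eta\in(0,1)$, there is a constant $B$ with the following property. For every network and every budget, if all gamblers use Algorithm 1, then for all $v$ and $T$,*
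$$\mathbb ER^v_T\ \le\ (1+\eta)\,C(\nu)\,r_v(T)+B\sqrt{1+\bar r(T)}.$$

A gambler wrongly abandons the best arm with probability at most about $e^{-r_v}$. A whole group $S$ does so with probability at most about $\exp(-\sum_{v\in S}r_v)\le1/\tau(S)$, which offsets the time it waits to be corrected.

The difficulty is that a gambler belongs to infinitely many groups, and the outsiders she sees may be wrong too. Instead of a union bound over groups, the proof grows one random group backwards in time (Lemma 4). This is why $B$ does not depend on the network.

**Corollary 1.**

1. *With $r_v=\Phi$, Algorithm 1 is reasonable and satisfies $\sup_v\mathbb ER_T^v\le(1+\eta)C(\nu)\Phi(T)+B$. Every reasonable strategy satisfies $\sup_v\mathbb ER^v_T\ge(1-\eta)C(\nu)\Phi(T)-B$. The constants depend only on $\nu$, $\eta$ and the modulus.*
2. *There is a strategy with $\sup_{v,T}\mathbb ER^v_T<\infty$ on every problem if and only if, for some $a$, every group satisfies $\tau(S)\le e^{a|S|}$.*

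*Proof.* The upper bound follows from Theorem 3 with $\eta/2$ in place of $\eta$. Since $\Phi(T)\le\log T$, it gives a modulus that does not depend on the network. For the lower bound, divide the inequality of Theorem 1 by $|S|$ and take the supremum over $S$. The condition in the second claim says that $\Phi$ is bounded. That claim follows from the first, because a strategy with uniformly bounded regret is reasonable. ∎

### 4.2 ANONYMOUS CROWD

When glimpses are very rare, each one has to trigger a thorough test.

> **Algorithm 2** (parameter $\gamma>0$). The first list contains all arms. In phase $k=1,2,\dots$:
>
> 1. *Test*, for $K\cdot k!$ stages. Pull each arm of the list $k!$ times. Let $b_k$ be the arm with the best average in this test, and pull it for the remaining stages.
> 2. *Watch.* Pull $b_k$ during the shortest nonempty period over which the $\epsilon_t$ sum to at least $\gamma k\log k$.
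> 3. If there were at least $k$ glimpses in this period, the next list consists of $b_k$ and the arms shown by the first $k$ glimpses. Otherwise it contains all arms.

**Theorem 4.** *Let the schedule have intensity $c$.*

1. *If $c>1$, Algorithm 2 with $\gamma\in(1,c)$ satisfies $\sup_T\mathbb ER_T<\infty$ on every problem.*
2. *If $c\le1$ and $\beta>1-c$, Algorithm 2 with $\gamma<c$ close enough to $c$ satisfies $\mathbb ER_T=O((\log T)^\beta)$ on every problem.*

Theorems 2 and 4 together show that bounded regret appears at $c=1$, and that $1-c$ is the optimal exponent below it.

Informally, the rate arises as follows. Agreement with $k$ strangers multiplies the error exponent by $k+1$, so after $k$ phases the error probability is $e^{-\Theta(k!)}$. This is small enough until $\log\log T\approx k\log k$. A gambler who misses her glimpses must spend $k!$ pulls to stay as reliable as the others. That must happen with probability below $1/k!$, which takes about $k\log k$ expected glimpses in phase $k$. The total is $\frac12k^2\log k$.

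## 5 EXAMPLES

**Connected graphs.** Place $N\in\{2,3,\dots,\infty\}$ gamblers on a connected graph with finite degrees. With probability $\epsilon$, each glimpses a uniformly chosen neighbour. Let
$$\phi(T)=\max\Big\{\log\min\Big(T,\frac1\epsilon\Big),\frac{\log T}N\Big\}.$$

**Corollary 2.** *On every such graph, $\phi\le\Phi\le\phi+1$. Hence the optimal value of $\sup_v\mathbb ER_T^v$ is $(1+o(1))\,C(\nu)\,\phi(T)$ as $\phi(T)\to\infty$, in the sense of Corollary 1.*

*Proof.* Singletons have isolation time $1/\epsilon$, and $\tau(V)=\infty$ if $V$ is finite. Any group $S\ne V$ has a member with at least one neighbour outside $S$ and at most $|S|-1$ inside. So $\tau(S)\le|S|/\epsilon$. ∎

The shape of the graph thus has no effect at first order, and there are three regimes:

- Up to $T=1/\epsilon$, the regret is that of a lone gambler.
- From $T=1/\epsilon$ to $T=\epsilon^{-N}$, it stays at $C(\nu)\log(1/\epsilon)$.
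- After $T=\epsilon^{-N}$, it grows again as $C(\nu)\log T/N$.

On an infinite graph the third regime never starts. The budget $r_v(t)=\log\min(t,e/\epsilon)$ is then optimal, and it requires only the knowledge of $\epsilon$.

**Tables.** Seat the gamblers at an infinite row of tables of size $n\ge2$. Each glimpses a uniformly chosen table-mate with probability $1/2$, and someone at the next table with probability $\epsilon\le1/2$. A group that splits a table has $\tau(S)\le2|S|$, and a union of tables has $\tau(S)=1/\epsilon$. The optimal total regret per gambler is therefore $(1+o(1))\,C(\nu)\log(1/\epsilon)/n$ as $\epsilon\to0$.

## 6 CONCLUSION

Bounded regret does not require an outside source of free data. Learners who occasionally see each other's choices can all achieve it, unless some group is isolated for more than exponentially long in its size. In a static network, seeing an arm is worth as much, at first order, as receiving a whole history. In a crowd, a number of glimpses polynomial in $\log\log T$ is enough.

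Our algorithms need to know the budget or the schedule, and our additive constants depend on the problem. We have not addressed worst-case regret over problems, nor whether regret can be bounded at the critical intensity $c=1$.

## A LOWER BOUND PROOFS

The constant $B$ may change from line to line. In Sections A.1 and B.2 it never depends on the network, the group, the budget or the horizon.

### A.1 Static Network: Proof of Theorem 1

We use the following inequality [Garivier et al., 2019]. Let $\nu$ and $\nu'$ differ only in arm $i$. If an adaptive procedure draws $N_i$ samples from that arm, and $Z\in[0,1]$ is a function of its history, then
$$\mathbb E_\nu[N_i]\,\mathrm{KL}(\nu_i,\nu_i')\ \ge\ \mathbb E_\nu[Z]\log\frac1{\mathbb E_{\nu'}[Z]}-\log2.\tag{1}$$

Fix $\alpha\in(0,1/2)$ with $(1-\alpha)^2/(1+\alpha)\ge1-\eta$, and let $n=\min\{T,\lfloor\alpha\tau(S)/|S|\rfloor\}$. If $n=0$, then $\tau(S)\le|S|/\alpha$ and the claim is trivial. Otherwise
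$$\log n\ge\log\min\{T,\tau(S)\}-\log(2|S|/\alpha).\tag{2}$$

Let $E$ be the event that no member of $S$ glimpses an outsider in the first $n$ stages. Then $\mathbb P(E)\ge1-n|S|/\tau(S)\ge1-\alpha$. The event $E$ is independent of the rewards and of the randomness of the strategy. Conditionally on $E$, the play of $S$ up to stage $n$ is a single adaptive procedure whose only samples are the pulls of its members.

Fix a suboptimal arm $i$. Choose $\nu'_i$ with mean above $\mu^\star$ and $\mathrm{KL}(\nu_i,\nu'_i)\le(1+\alpha)d_i$. Its mean is below $1$ because the divergence is finite, so $\nu'$ is a problem.

Take any $u\in S$ and let $Z=1-N^u_i(n)/n$. Arm $i$ is suboptimal in $\nu$ and is the only optimal arm in $\nu'$. By Definition 1, both $\mathbb E_\nu[1-Z\mid E]$ and $\mathbb E_{\nu'}[Z\mid E]$ are at most $Bn^{\alpha-1}$. Inequality (1) gives
$$(1+\alpha)\,d_i\sum_{v\in S}\mathbb E_\nu[N^v_i(n)\mid E]\ \ge\ (1-\alpha)\log n-B.$$
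Multiplying by $\mathbb P(E)$, we get $\sum_{v\in S}\mathbb EN_i^v(T)\ge(1-\eta)\log n/d_i-B$. Multiply by $\Delta_i$, sum over $i$ and use (2). ∎

### A.2 Anonymous Crowd: Proof of Theorem 2

A schedule of intensity $c$ has two properties that we use here and in Section B.3. First, by monotonicity,
$$\epsilon_t\le m(t)/t=t^{-1+o(1)}.\tag{3}$$
Second, inverting $x\mapsto x^2/(2\log x)$ shows that, for any sequence of stages $t_k$,
$$m(t_k)\sim\tfrac\gamma2k^2\log k\quad\Longrightarrow\quad\log\log t_k\sim\sqrt{\gamma/c}\;k\log k.\tag{4}$$

**Two problems.** In $\nu$, arm 1 is Bernoulli$(1/2)$ and all other arms are Bernoulli$(1/4)$. In $\nu'$, arm 2 is changed to Bernoulli$(3/4)$. Suppose that a policy has regret $O((\log T)^\beta)$ on both.

Let $p_t$ and $p'_t$ be the laws of the arm pulled at stage $t$ in the two problems. By induction on $t$, they have the same support. Put $h_t=-\log p'_t(1)$.

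By (3), we can choose $s_0\geq1$ with $\sum_{s>s_0}\epsilon_ss^{-1/2}\le1/8$. Call a stage $s$ *regular* if $s>s_0$ and $p_s(1)\ge1-s^{-1/2}$. At a regular stage, $h_s$ is finite. The regret bound on $\nu$ implies that $[t,2t]$ contains at most $t^{1/2+o(1)}$ irregular stages. By (3), the sum of $\epsilon_s$ over all irregular stages is finite.

For large $t$, at least $t/2$ of the first $t$ stages are regular. The regret bound on $\nu'$ gives $\sum_{s\le t}p'_s(1)=O((\log t)^\beta)$. Therefore
$$\max\{h_s:s\le t,\ s\text{ regular}\}\ge\tfrac12\log t\qquad\text{for large }t.\tag{5}$$
We show that $h_s$ cannot grow this fast.

**One window.** Since $c+\beta<1$, we can choose $\gamma>c$ with $\gamma+\beta\sqrt{\gamma/c}<1$. Let $f_k=\gamma k\log k$, and let $t_k$ be the first stage with $m(t_k)\ge\sum_{j<k}f_j$. Then (4) applies. Define
$$Y_k=\sum_{s\le t_k,\ s\text{ regular}}\epsilon_sh_s.$$

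Take $k$ large and a regular stage $t\in(t_k,t_{k+1}]$. Let $E$ be the event that the gambler has no glimpse at any irregular stage, and none at any stage of $(t_k,t)$. The $\epsilon_s$ sum to at most $f_k$ over that interval. Since $\epsilon_1<1$ and $\sum_s\epsilon_s^2<\infty$, we have $\mathbb P(E)\ge e^{-f_k}/B$.

Under $\nu$ and conditionally on $E$, each of the following statements fails with probability at most $1/8$.

- She pulls arm 1 at stage $t$. The failure probability is at most $t^{-1/2}/\mathbb P(E)$, which tends to $0$ by (4).
- All her glimpses before stage $t$ show arm 1. This follows from the choice of $s_0$.
- She has pulled arm 2 at most $8\,\mathbb E_\nu N_2(t)/\mathbb P(E)$ times. This is Markov's inequality.
- The sum of $h_s$ over the stages $s<t$ of her glimpses is at most $8Y_k$. This is also Markov's inequality.

Consider the log-likelihood ratio of $\nu$ against $\nu'$ for her history before stage $t$. A pull of arm 2 contributes at most $\log3$, and her other pulls contribute nothing. A glimpse of arm 1 at stage $s$ contributes $\log(p_s(1)/p'_s(1))\le h_s$. So on the intersection of $E$ with the four events above, the log-likelihood ratio is at most
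$$L=Be^{f_k}(\log t_{k+1})^\beta+8Y_k.$$
This intersection has probability at least $\mathbb P(E)/2$ under $\nu$. Hence $p'_t(1)\ge e^{-L}\,\mathbb P(E)/2$.

By (4) and the choice of $\gamma$, we have $e^{f_k}(\log t_{k+1})^\beta\le k!$ for large $k$. With $Z_k=k!+Y_k$, we have proved
$$h_t\le BZ_k\qquad\text{for all regular }t\in(t_k,t_{k+1}].\tag{6}$$

**Iteration.** The $\epsilon_s$ sum to at most $f_k+1$ over $(t_k,t_{k+1}]$. So (6) gives $Z_{k+1}\le B\,(k\log k)\,Z_k$, and therefore $\log Z_k\le(1+o(1))\,k\log k$.

By (5) and (6), $\log t_k\le BZ_k$ for large $k$. Comparing with (4) gives $\sqrt{\gamma/c}\le1$, which contradicts $\gamma>c$. ∎

## B UPPER BOUND PROOFS

We assume that some arm is suboptimal, since otherwise the regret is zero.

### B.1 Generalities

We use the dual formula of Honda and Takemura [2010], which is also proved in Garivier et al. [2022]. For every law $P$ on $[0,1]$ and every $\mu\in(0,1)$,
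$$\mathcal K(P,\mu)=\sup_{0\le\lambda<1}\mathbb E_P\log\Big(1-\lambda\frac{X-\mu}{1-\mu}\Big).\tag{7}$$
The function $\mathcal K(P,\cdot)$ is non-decreasing by definition, and lower semicontinuous by (7). For a suboptimal arm, $0<d_i<\infty$.

Draw the rewards in advance, as one i.i.d. sequence for each gambler and each arm. We call these sequences the *reward tables*. Let $\hat\nu^v_{i,n}$ be the empirical law of the first $n$ entries for gambler $v$ and arm $i$. Set $G^v_i(0)=0$ and, for $n\ge1$,
$$G^v_i(n)=n\,\mathcal K(\hat\nu^v_{i,n},\mu^\star)-\log(11(n+1)).$$
In Algorithm 1, an arm with $n$ previous pulls then satisfies
$$U_i\ge\mu^\star\iff G^v_i(n)\le\rho_v(t)+\sqrt{F^v_i(t-1)}.\tag{8}$$

The next lemma is a standard mixture bound [see Agrawal et al., 2021]. Its proof uses the portfolio argument of Blum and Kalai [1999].

**Lemma 2.** *For an optimal arm $i$, the variable $H^v_i=\sup_nG^v_i(n)$ satisfies $\mathbb P(H^v_i>x)\le e^{-x}/4$ for all $x\ge0$.*

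*Proof.* For $\lambda\in[0,1]$, let $W_n(\lambda)=\prod_{j\le n}\big(1-\lambda\frac{X_j-\mu^\star}{1-\mu^\star}\big)$. Then $\overline W_n=\int_0^1W_n(\lambda)\,d\lambda$ is a nonnegative martingale with mean 1.

Each factor is affine in $\lambda$ and nonnegative on $[0,1]$. So for all $\lambda,s\in[0,1]$,
$$W_n\Big(\frac{n\lambda+s}{n+1}\Big)\ge\Big(\frac n{n+1}\Big)^nW_n(\lambda)\ge \frac{W_n(\lambda)}e.$$
Integrating over $s$ and using (7), we get $\exp(n\mathcal K(\hat\nu^v_{i,n},\mu^\star))\le e(n+1)\overline W_n$. Thus $H^v_i>x$ implies $\sup_n\overline W_n>4e^x$. Ville's maximal inequality concludes. ∎

**Lemma 3.** *For a suboptimal arm $i$, let $M^v_i=1+\sup\{n:G^v_i(n)<nd_i/(1+\eta)\}$, with $\sup\emptyset=0$. Then $\mathbb E[(M^v_i)^2]<\infty$.*

*Proof.* Choose $\lambda<1$ for which the expectation in (7), at $(\nu_i,\mu^\star)$, exceeds $d_i/(1+\eta)$. Then $n\mathcal K(\hat\nu^v_{i,n},\mu^\star)$ is at least a sum of $n$ bounded i.i.d. variables with that expectation. By Hoeffding's inequality, $\mathbb P(G_i^v(n)<nd_i/(1+\eta))$ decays exponentially in $n$. ∎

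### B.2 Static Network: Proof of Theorem 3

Say that $v$ is *locked* at stage $t$ if
$$H^v_i>\rho_v(t)+\sqrt{F^v_i(t-1)}\qquad\text{for every optimal arm }i.$$
The right side is non-decreasing in $t$, so the locked stages form an initial segment. Let $\theta_v\in[0,\infty]$ be its length.

By (8), at an unlocked stage some optimal arm has index at least $\mu^\star$, and hence so does the pulled arm. Suppose that this is a suboptimal arm $i$ with $n$ previous pulls. Then either $n<M^v_i$, or $nd_i/(1+\eta)\le\rho_v(t)+\sqrt{F^v_i(t-1)}$. Each value of $n$ occurs at most once. So the number of pulls of $i$ at unlocked stages up to $T$ is at most
$$M^v_i+\frac{1+\eta}{d_i}\Big(\rho_v(T)+\sqrt{F^v_i(T)}\Big).\tag{9}$$

We have $\rho_v(t)\le3\log t\le3\sqrt t$ and $F^v_i(t)\le t$. Summing (9) over the suboptimal arms, the number of suboptimal pulls at unlocked stages up to $t$ is at most
$$M^v+\kappa\sqrt t,\qquad\text{where }M^v=\sum_{i:\Delta_i>0}M^v_i\ \text{ and }\ \kappa=\sum_{i:\Delta_i>0}\frac8{d_i}.\tag{10}$$

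**Lemma 4.** *We have $\mathbb E\theta_v\le B$, where $B$ depends only on $\nu$ and $\eta$.*

*Proof.* Let arm 1 be optimal.

**Step 1: a random growing group.** We construct groups $S_1\subset S_2\subset\cdots$ with $|S_k|=k$, independently of the game. Let $S_1=\{v\}$. If $\tau(S_k)=\infty$, the construction stops. Otherwise choose, by a fixed rule, a member $x_k\in S_k$ that attains the maximum in the definition of $\tau(S_k)$. Then add one gambler $u\notin S_k$, drawn with probability
$$\pi_k(u)=\tau(S_k)\,\epsilon_{x_ku}.$$

Fix an integer $t\ge2$, and let $t_k=\frac t2+\frac t{2k}$. These times decrease from $t_1=t$ towards $t/2$. Define two events, both of which require that $S_k$ exists:
$$A_k=\{\theta_u\ge t_k\text{ for all }u\in S_k\},$$
$$D_k=\{\tau(S_k)=\infty\}\cup\big\{\pi_k(\{u:\theta_u<t_{k+1}\})>\tfrac12\big\}.$$
Condition on the game and on $S_k$. On $A_k\setminus D_k$, the added gambler satisfies $\theta_u\ge t_{k+1}$ with probability at least $1/2$, and in that case $A_{k+1}$ holds. Hence
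$$\mathbb P(A_k)\le\mathbb P(A_k\cap D_k)+2\,\mathbb P(A_{k+1}).\tag{11}$$

**Step 2: the probability that a group is locked.** In Steps 2 and 3 we condition on $S_k=S$. We write $\tau=\tau(S)$ and $x=x_k$. The event $A_k$ implies the event
$$L=\{H^u_1>\rho_u(t/2)\text{ for all }u\in S\}.$$
Let $s=\min\{t/2,\tau\}$. By Definition 2, $\sum_{u\in S}r_u(t/2)\ge\log s$, and in particular $\bar r(t/2)\ge\frac1k\log s$. The reward tables are independent, so Lemma 2 gives
$$\mathbb P(L)\le\prod_{u\in S}\frac{e^{-\rho_u(t/2)}}4\le4^{-k}g(t),\qquad g(t):=\frac1{s\,(1+\frac1k\log s)^2}\le1.\tag{12}$$
In particular $2^k\,\mathbb P(A_{k+1})\to0$. Iterating (11), we obtain the unconditional bound
$$\mathbb P(\theta_v\ge t)\le\sum_{k\ge1}2^{k-1}\,\mathbb P(A_k\cap D_k).\tag{13}$$

**Step 3: unlocked outsiders unlock $x$.** Let $w=t_k-t_{k+1}\ge t/(4k^2)$ and $z=w/\tau$. Choose $B_1$, depending only on $\kappa$, such that $t\ge B_1k^4$ implies $1+\kappa\sqrt t\le w/8$. We claim that for $t\ge B_1k^4$,
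$$\mathbb P(A_k\cap D_k)\le B\,4^{-k}\Big(\frac{k^4}{t^2}+g(t)\,e^{-\sqrt{z/(16K)}}\Big).\tag{14}$$
If $\tau=\infty$, then $z=0$ and this follows from (12). Assume now that $\tau<\infty$.

Let $Y$ be the number of glimpses by $x$ that show an optimal arm at stages $j<t_k$. Its compensator is
$$\Lambda=\sum_{j<t_k}\sum_u\epsilon_{xu}\,\mathbf 1\{u\text{ pulls an optimal arm at stage }j\}.$$
Let $\overline M=\sum_u\pi_k(u)M^u$. If $\theta_u<t_{k+1}$, then $u$ is unlocked at all stages of $[t_{k+1},t_k)$. By (10), she pulls an optimal arm at least $w-1-M^u-\kappa\sqrt t$ times during these stages. Therefore, on $D_k\cap\{\overline M\le w/8\}$,
$$\Lambda\ge\frac1\tau\Big(\frac w2-1-\overline M-\kappa\sqrt t\Big)\ge\frac z4.$$
It follows that $A_k\cap D_k$ is covered by the following three events.

(a) *$L$ holds and $\overline M>w/8$.* The variable $\overline M$ depends only on the tables of suboptimal arms, so it is independent of $L$. By Jensen's inequality and Lemma 3, $\mathbb E[\overline M^2]\le B$. The probability of this event is at most $4^{-k}B/w^2\le B\,4^{-k}k^4/t^2$.

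(b) *$L$ holds, $\Lambda\ge z/4$ and $Y\le z/16$.* Condition on the reward tables, which determine $L$. At each stage, the person whom $x$ glimpses is independent of the past and of the current pulls. A Bernoulli$(p)$ variable $\xi$ satisfies $\mathbb Ee^{p/2-\xi}\le1$. Applying this stage by stage, the conditional expectation of $e^{\Lambda/2-Y}$ is at most 1. By Markov's inequality and (12), the probability of this event is at most
$$4^{-k}g(t)\,e^{-z/16}\le2\cdot4^{-k}g(t)\,e^{-\sqrt{z/(16K)}}.$$

(c) *$A_k$ holds and $Y>z/16$.* Then $x$ has seen some optimal arm $i$ more than $z/(16K)$ times before stage $\lceil t_k\rceil$, and she is still locked at that stage. So $L$ holds, and
$$H^x_i>\rho_x(t/2)+\sqrt{z/(16K)}.$$
This extra condition multiplies the product in (12) by at most $e^{-\sqrt{z/(16K)}}$. For $i=1$ this is Lemma 2, and for $i\neq1$ it follows from Lemma 2 and independence. A union bound over $i$ gives probability at most $K\,4^{-k}g(t)\,e^{-\sqrt{z/(16K)}}$.

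Adding the three bounds proves (14).

**Step 4: summation over $t$.** Still given $S_k=S$, the values $t<B_1k^4$ contribute at most $B_1k^44^{-k}$ to $\sum_t\mathbb P(A_k\cap D_k)$, by (12). For the other values we use (14) together with
$$\sum_{2\le t\le2\tau}g(t)\le1+2\int_1^\infty\frac{ds}{s(1+\frac1k\log s)^2}=1+2k,$$
$$\sum_{t>2\tau}g(t)\,e^{-\sqrt{z/(16K)}}\le\frac1\tau\int_0^\infty e^{-\sqrt{t/(64Kk^2\tau)}}\,dt=128Kk^2.$$
Thus $\sum_{t\ge2}\mathbb P(A_k\cap D_k\mid S_k=S)\le Bk^44^{-k}$ for every $S$. The law of $S_k$ does not depend on $t$, so the same bound holds without conditioning. By (13),
$$\mathbb E\theta_v\le1+B\sum_{k\ge1}k^42^{-k}.\qquad∎$$

**End of the proof of Theorem 3.** It remains to control the exploration caused by glimpses of suboptimal arms. Fix such an arm $i$, and let $y=\sup_u\mathbb EN^u_i(T)\le T$. For every $v$,
$$\mathbb EF^v_i(T)=\sum_u\epsilon_{vu}\,\mathbb EN^u_i(T)\le y.$$
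By (9), Lemmas 3 and 4, and Jensen's inequality,
$$\mathbb EN^v_i(T)\le B+\frac{1+\eta}{d_i}\big(\rho_v(T)+\sqrt y\big).\tag{15}$$
Take the supremum over $v$ and use $\rho_v\le3\bar r$. This gives $y\le B(1+\bar r(T)+\sqrt y)$. Since $y$ is finite, it follows that $y\le B(1+\bar r(T))$. Substituting in (15),
$$\mathbb EN^v_i(T)\le\frac{1+\eta}{d_i}\,r_v(T)+B\sqrt{1+\bar r(T)}.$$
Multiply by $\Delta_i$ and sum over $i$. ∎

### B.3 Anonymous Crowd: Proof of Theorem 4

In both parts of the theorem, $0<\gamma<c$. The lengths of the phases are deterministic and common to all gamblers. Let $t_k$ now denote the number of stages before phase $k$.

**Length of the phases.** The watching periods alone give $m(t_k)\ge\sum_{j<k}\gamma j\log j$. By the inversion used for (4), $\log\log t_k$ is at least a constant multiple of $k\log k$ for large $k$.

By (3), the sum of the $\epsilon_t$ over the $k$-th test is then at most $K\,k!\,t_k^{-1+o(1)}$, which tends to $0$. Each watching period overshoots its target by at most 1. Hence $m(t_k)\sim\frac\gamma2k^2\log k$, and (4) gives
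$$\log t_k=\exp\big((\sqrt{\gamma/c}+o(1))\,k\log k\big).\tag{16}$$
Since $\gamma<c$, this implies $\log t_{k+1}=o(k!)$.

**Error probability.** Let $q_k$ be the probability that $b_k$ is suboptimal. Let $\Delta$ be the smallest positive gap, and put $\delta_k=Ke^{-k!\Delta^2/2}$.

Suppose that the $k$-th list contains an optimal arm. By Hoeffding's inequality, the test then returns a suboptimal arm with probability at most $\delta_k$. It also returns an optimal arm with positive probability, because a sample average is at least its mean with positive probability, and likewise at most its mean. By induction, $q_k<1$ for every $k$.

The arms glimpsed in the $k$-th watching period are independent copies of $b_k$. So the next list contains no optimal arm with probability at most $q_k^{k+1}$. For large $k$, this gives
$$1-q_{k+1}\ge(1-\delta_{k+1})(1-q_k^{k+1}),\qquad\text{and hence}\qquad q_{k+1}\le q_k^{k+1}+\delta_{k+1}.$$
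When $\delta_{k+1}\le1/10$ and $q_k>1/4$, the first inequality gives $1-q_{k+1}\ge\frac98(1-q_k)$. Therefore $q_k\le1/4$ for infinitely many $k$.

Choose such an index $k_1$, large enough that $\delta_k\le\frac14e^{-k!\Delta^2/4}$ for all $k>k_1$. Let $a=\min\{\Delta^2/4,\ (\log2)/k_1!\}$. The second inequality gives, by induction,
$$q_k\le\tfrac12e^{-a\,k!}\qquad\text{for all }k\ge k_1.\tag{17}$$

**Missed glimpses.** Let $\chi_k$ be the probability of fewer than $k$ glimpses in the $k$-th watching period. The number of glimpses is a sum of independent Bernoulli variables with total mean $f=\gamma k\log k+O(1)$. For large $k$, Chernoff's bound gives
$$\chi_k\le e^{-f}(ef/k)^k=\exp\big(-(\gamma-o(1))\,k\log k\big).\tag{18}$$

**Regret.** The $k$-th watching period has expected regret at most $q_kt_{k+1}$. These terms are summable, by (16) and (17).

The $k$-th test causes regret only if its list contains a suboptimal arm. For $k\ge2$, this has probability at most $kq_{k-1}+\chi_{k-1}$, so the expected regret of the test is at most $K\,k!\,(kq_{k-1}+\chi_{k-1})$. The terms involving $q_{k-1}$ are summable by (17). By (18), for every stage $T$ of phase $k$,
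$$\mathbb ER_T\le B+\sum_{2\le j\le k}\exp\big((1-\gamma+o(1))\,j\log j\big),$$
where the $o(1)$ tends to $0$ as $j\to\infty$.

If $\gamma>1$, the series converges, which proves the first claim. If $\gamma<c\le1$, the right side is $\exp((1-\gamma+o(1))\,k\log k)$. Since $T>t_k$, equation (16) gives
$$\mathbb ER_T\le(\log T)^{(1-\gamma)\sqrt{c/\gamma}+o(1)}.$$
The exponent $(1-\gamma)\sqrt{c/\gamma}$ tends to $1-c$ as $\gamma$ increases to $c$, which proves the second claim. ∎
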